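# Averaged Client Descriptors Need Θ(d²/ε) Bits for Worst-Case Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

PeFLL (Scott et al., 2024) personalizes a model in one exchange: a client averages embeddings of its examples, and a hypernetwork turns this *descriptor* into a model. We determine how small the descriptor can be for noise-free linear classification on $\{0,1\}^d$, with weights in $\{0,\pm1,\pm2\}$ and target error $2^{-d/8}\le\epsilon\le1/64$. In the worst case over client environments: 1) the optimal size is $\Theta(d^2/\epsilon)$ bits, which is the size of a raw training set; 2) any other commutative and associative pooling operation saves at most a factor $O(\log d)$; 3) for bounded embeddings, Gaussian predictors and a sufficiently large polynomial bound on the hypernetwork's Lipschitz-to-noise ratio, the optimal descriptor dimension is $\Theta(d^2/(\epsilon\log(d/\epsilon)))$.

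The lower bounds hold however many examples a client has and whatever kind of classifier the server returns. On the same hard clients, a one-pass perceptron needs $O(d\log d)$ bits, and two successive descriptors need $O(d\log(d/\epsilon))$ bits.

## 1 Introduction

Personalized federated learning aims to give every client a model suited to its own distribution. For a new client, this usually takes local training or repeated exchanges with the server. PeFLL avoids both. A client with data $S$ sends the descriptor $v(S)=\frac1{|S|}\sum_{z\in S}\phi(z)$ and receives the model $h(v(S))$. The pair $(\phi,h)$ is a learning algorithm, and it is trained on earlier clients.

Scott et al. (2024) show that the error on future clients is controlled by the error on observed ones. They also argue that descriptors are cheap to send and let clients keep their data. This leaves a basic question open: can a descriptor be both accurate and much smaller than the data needed for learning?

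In this work, we show that in the worst case it cannot, already for linear classifiers. In the setting of the abstract, a model has $O(d)$ bits. Learning it to error $\epsilon$ takes $\Theta(d/\epsilon)$ examples (Ehrenfeucht et al., 1989), which occupy $\Theta(d^2/\epsilon)$ bits. We construct clients for which **every accurate averaged descriptor carries $\Omega(d^2/\epsilon)$ bits about the client's examples**. Losslessly encoding a minimal training set is therefore optimal up to a constant.

The bound allows $\phi$ and $h$ to be arbitrary functions, designed with full knowledge of the client environment. Thus **neither more training clients nor more data per client help**, and max-pooling or any other commutative and associative operation gains at most a logarithm.

These clients are otherwise easy to serve. The perceptron learns them in one pass with nearly linear memory. Moreover, **on these clients a second descriptor reduces the dependence on $1/\epsilon$ from linear to logarithmic**.

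## 2 Related Work

*Hypernetworks for personalization.* Shamsian et al. (2021) optimize a new client's descriptor over several rounds. Amosy et al. (2024) and Scott et al. (2024) compute it by pooling. Generalization bounds for such learned algorithms (Scott et al., 2024; Zakerinia et al., 2024) compare future error with observed error. They do not say when the observed error can be small.

*Set functions.* Pooled architectures (Zaheer et al., 2017) need a large latent dimension to represent all continuous set functions (Wagstaff et al., 2019; Syed et al., 2026). A learner only has to return some good classifier on typical samples, so these bounds do not apply to it.

*Communication and memory.* The closest results concern one-way communication between two parties who must output a *hyperplane* for the union of their datasets. Dagan et al. (2019) prove an $\Omega(d^2)$ bound at small constant error, and Daumé et al. (2012) prove $\Omega(1/\epsilon)$ in the plane. Other bounds concern approximating the SVM objective (Andoni et al., 2020; Çekirge et al., 2025) or itemset frequencies, for which subsampling is also optimal (Liberty et al., 2016).

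*Non-interactive learning.* Kasiviswanathan et al. (2011), Daniely and Feldman (2019) and Dagan and Feldman (2020) separate interactive from non-interactive learning when each example is privatized or compressed on its own. For margin $\gamma$, the last work shows that about $\gamma^{-0.39}$ bits per example, or exponentially many examples, are needed.

## 3 Method

Let $\mathcal Z=\{0,1\}^d\times\{\pm1\}$ and $\mathcal W=\{0,\pm1,\pm2\}^d$. A *separable client* is a distribution $D$ on $\mathcal Z$ together with a vector $\theta\in\mathcal W$ such that $y\langle\theta,x\rangle\ge1$ almost surely. An *environment* $\mathcal T$ is a distribution over clients. Each client holds an i.i.d. sample $S=(z_1,\dots,z_m)$ from its $D$. Logarithms are natural, and $c$ denotes positive absolute constants.

A *pooled learner* consists of:

- a standard Borel space $G$ with a measurable, commutative and associative operation $\oplus$ that has an identity;
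- embeddings $\phi_1,\dots,\phi_m:\mathcal Z\to G$, and a noise variable $\xi\in G$ independent of the client and its data;
- a possibly randomized map $h$ from $G$ to arbitrary classifiers $\{0,1\}^d\to\{\pm1\}$.

Its descriptor and its risk on future clients are

$$v(S)=\xi\oplus\phi_1(z_1)\oplus\dots\oplus\phi_m(z_m),\qquad \mathrm{er}=\mathbb E\,\Pr_{(x,y)\sim D}\big[h(v(S))(x)\ne y\big].$$

The expectation is over the client, its sample and the learner's randomness. The learner is *additive* if $G$ is a group. PeFLL is additive, with $\phi_t=\phi/m$. It remains so if it uses a batch chosen independently of the data, or adds Gaussian or Laplace noise.

For a sub-dataset $B=(z_t)_{t\in T}$ with $T\subseteq[m]$, define $v(B)$ by omitting the other terms. The *size* of the descriptor is the supremum of the mutual information $I(B;v(B))$ over all $T$ and all distributions of $B$. If the pooled value always fits into $s$ bits, the size is at most $s$. Some limit on precision is necessary, since one exact real number can encode any dataset.

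### 3.1 Bounds on the Descriptor Size

The lower bounds of this section are proved in Appendix A and the upper bounds in Appendix B.

**Theorem 3.1.** *Let $2^{-d/8}\le\epsilon\le1/32$. There is an environment $\mathcal T_{d,\epsilon}$ of separable clients on which the following holds for every $m$.*

*(a) Every additive learner with $\mathrm{er}\le\epsilon$ satisfies*

$$\text{size}\ \ge\ I(S;v(S)\mid\theta)\ \ge\ c\,\frac{d^2}{\epsilon}.$$

*(b) Every pooled learner with $\mathrm{er}\le\epsilon$ has size at least $c\,d^2/(\epsilon\log d)$.*

*Conversely, for $m=\lceil2d/\epsilon\rceil$, some additive learner with a single embedding, no noise and a descriptor of $O(d^2/\epsilon)$ bits has expected error at most $\epsilon$ on every separable client.*

**Discussion.** Part (a) is also a statement about disclosure. At $m=\lceil2d/\epsilon\rceil$, the dataset has $m(d+1)$ bits. An accurate descriptor reveals a constant fraction of that amount, even to someone who already knows the true classifier, and whatever noise is added. Unlike the memorization found by Brown et al. (2021), this is caused by the architecture: a client that trains locally could publish an $O(d)$-bit model.

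The same construction gives a bound in terms of the Euclidean margin.

**Corollary 3.2.** *Let $\gamma>0$ and $2^{-1/(10\gamma)}\le\epsilon\le1/32$. There is an environment of clients with inputs in the unit ball, each separated with margin $\gamma$ by a unit vector, on which every additive learner with $\mathrm{er}\le\epsilon$ has size at least $c/(\gamma^4\epsilon)$, for every $m$.*

Up to logarithms, this matches the memory of the subsample-and-project method described by Dagan et al. (2019).

**Relation to previous work.** A pooled descriptor yields a one-way protocol. The result of Dagan et al. (2019) therefore gives $\Omega(d^2)$ bits for real inputs and constant error, if $h$ must output a hyperplane. Theorem 3.1 removes the restriction on the output and obtains the optimal joint dependence on $d$ and $\epsilon$.

The usual reductions cannot give this result:

- In a one-way protocol with unrestricted output, the first party sends an $O(d)$-bit separator, and the second corrects it on its own points.
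- Memory bounds for i.i.d. streams of unrestricted length cannot exceed $O(d\log d)$, because of the perceptron.
- Bounds on the message of a single example cannot exceed $d+1$.

### 3.2 Bounds on the Descriptor Dimension

We now turn to real-valued descriptors and the stochastic predictors of Scott et al. (2024, Section 3.2). A *Gaussian PeFLL learner* averages an embedding $\phi:\mathcal Z\to\mathbb R^l$ with $\|\phi\|\le1$ and applies a $\Lambda$-Lipschitz map $h$. It then draws the parameters of a classifier, of any architecture, from $\mathcal N(h(v(S)),\alpha\,\mathrm{Id})$. Norms are Euclidean and arithmetic is exact.

**Theorem 3.3.** *Let $2^{-d/8}\le\epsilon\le1/64$ and $\Lambda,\alpha>0$. For every $m$, a Gaussian PeFLL learner with $\mathrm{er}\le\epsilon$ on $\mathcal T_{d,2\epsilon}$ has*

$$l\ \ge\ \frac{c\,d^2}{\epsilon\,\log\big(2+\Lambda/(\epsilon\sqrt\alpha)\big)}.$$

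*Conversely, for $m=\lceil4d/\epsilon\rceil$, some Gaussian PeFLL learner with $\Lambda/\sqrt\alpha=O((d/\epsilon)^4)$ and $l=O(d^2/(\epsilon\log(d/\epsilon)))$ has expected error at most $\epsilon$ on every separable client.*

**Discussion.** The generalization bound of Scott et al. (2024, Theorem B.1) controls this risk from above, averaged over random network weights. Theorem 3.3 controls it from below for every choice of weights that meets the two norm constraints. For such networks, no training procedure or sharper analysis can guarantee error $\epsilon$ with a smaller $l$, even with unlimited clients and examples.

## 4 Construction

The environment has integer parameters $q\ge2$ and $p\ge0$. We write $M=2^p$.

**Inputs.** A *tag* consists of an *address* $a\in\{0,1\}^p$ and a *string* $u\in\{0,1\}^q$. It is stored as the vector $(a,\mathbf 1-a,u)$. A *key* $\kappa=(a^*,A)$ consists of an address and a two-element set $A\subseteq[q]$. Define

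$$g_\kappa(a,u)=|\{k:a_k\ne a_k^*\}|+\sum_{k\in A}u_k.$$

This is a sum of $p+2$ coordinates of the stored tag. The tag *matches* $\kappa$ if $g_\kappa(a,u)=0$. An input $x=(\tau_+,\tau_-,\mathbf e_j)$ consists of two tags and the unit vector of a *type* $j\in[q]$. It has $4p+3q$ coordinates and is padded with zeros to length $d$.

**Models.** A client draws keys $\kappa_\pm=(a_\pm,A_\pm)$ and signs $w\in\{\pm1\}^q$ independently and uniformly. Its classifier $\theta\in\mathcal W$ is given by

$$\langle\theta,x\rangle=2g_{\kappa_+}(\tau_+)-2g_{\kappa_-}(\tau_-)+w_j.$$

**Datasets.** Given the keys and signs, the client draws a table $R$ of $2q^2M$ independent examples, called *rows*. They are indexed by

$$i=(y,j,a,r)\in\{\pm1\}\times[q]\times\{0,1\}^p\times[q].$$

Row $R_i$ has label $y$ and type $j$, and its two tags are independent:

- The tag $\tau_{-y}$ is uniform among the tags that match $\kappa_{-y}$.
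- Its *own tag* is $\tau_y=(a,u)$ with $u$ uniform, with one exception. If $y\ne w_j$ and $a=a_y$, then $u$ is conditioned on $\sum_{k\in A_y}u_k=1$.

The distribution $D$ picks a uniformly random row. Every row satisfies

$$y\langle\theta,x\rangle=2g_{\kappa_y}(\tau_y)+yw_j\ge1,$$

because its own tag never matches when $y\ne w_j$. So the client is separable.

Inputs whose tags both match have label $w_j$. This sign shows only in the correlation between two coordinates at one address, and the embedding must be fixed before their location is known.

**Baselines.** The following learners, analyzed in Appendix B, show that the difficulty comes from pooling once.

**Proposition 4.1.** *Let $2^{-d/8}\le\epsilon\le1/32$. The first three learners below have expected error at most $\epsilon$ on every client of this construction.*

| Learner | Examples | Bits |
|---|---|---|
| Local training | $\lceil2d/\epsilon\rceil$ | $O(d)$ for the model |
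| One-pass perceptron | $\lceil4d^2/\epsilon\rceil$ | $O(d\log d)$ of memory |
| Two additive descriptors, the second chosen after the first | $\lceil2d/\epsilon\rceil$ | $O(d\log(d/\epsilon))$ in total |
| One additive descriptor on $\mathcal T_{d,\epsilon}$ (Theorem 3.1) | any number | $\Omega(d^2/\epsilon)$ |

At $\epsilon=2^{-d/8}$, two descriptors need $O(d^2)$ bits, whereas one needs $2^{\Omega(d)}$.

## 5 Conclusion

For worst-case noise-free linear classification, an averaged client descriptor cannot be asymptotically smaller than a minimal training set. Small descriptors must therefore rely on structure in the environment beyond simple, well-separated client models. Our constants are small, and the result makes no prediction about image benchmarks. We leave open whether the logarithm in Theorem 3.1(b) is needed, and what the optimal size is under label noise.

## A Appendix - Lower Bounds

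We write TV for total variation distance. We use the chain rule, data processing, Pinsker's inequality, and *superadditivity*: for independent $X_i$ and any $O$, we have $\sum_iI(X_i;O)\le I((X_i)_i;O)$.

### A.1 Information about One Row

For a pair $A\subseteq[q]$, let $\chi_A(u)=(-1)^{\sum_{k\in A}u_k}$.

**Lemma A.1.** *Let $u$ be uniform on $\{0,1\}^q$, let $O$ be jointly distributed with $u$, and put $I=I(u;O)$. Let $\mu$ be the law of $O$ and $\mu_A$ its law given $\chi_A(u)=-1$. Averaged over all pairs $A$,*

$$\mathbb E_A\,\mathrm{TV}(\mu,\mu_A)\le\frac{6I+5\sqrt I}{q}.$$

*Proof.* Put $\beta_A(o)=\mathbb E[\chi_A(u)\mid O=o]$. By Bayes' rule, $d\mu_A/d\mu=1-\beta_A$. Hence $\mathrm{TV}(\mu,\mu_A)=\frac12\mathbb E|\beta_A(O)|$.

Fix $o$, and let $K$ be the KL divergence of the law of $u$ given $O=o$ from the uniform law. We claim that the vector $\beta=(\beta_A(o))_A$ satisfies

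$$\|\beta\|\le6K+5\sqrt K.\tag{1}$$

We may assume $\beta\ne0$, so that $K>0$. Under the uniform law, $f=\sum_A\beta_A\chi_A/\|\beta\|$ has degree two, mean zero and variance one. Bonami's inequality (O'Donnell, 2014, Theorem 9.21) gives $\mathbb E|f|^k\le(k-1)^k$ for $k\ge2$. Since $(k-1)^k/k!\le e^{k-1}$, for $0<\lambda\le1/6$ we get

$$\mathbb Ee^{\lambda f}\le1+\frac{e\lambda^2}{1-e\lambda}\le e^{5\lambda^2}.$$

The conditional mean of $f$ given $O=o$ is $\|\beta\|$. The change of measure inequality therefore gives $\|\beta\|\le K/\lambda+5\lambda$. Choosing $\lambda=\min\{1/6,\sqrt{K/5}\}$ proves (1).

Since $\binom q2\ge q^2/4$, Cauchy–Schwarz gives $\mathbb E_A|\beta_A|\le2\|\beta\|/q$. Now average over $o$, using $\mathbb EK=I$ and Jensen's inequality. ∎

Fix a pooled learner and the environment of Section 4. Write the sample as $z_t=R_{\iota_t}$, where $\iota_1,\dots,\iota_m$ are independent uniform row indices. Put $\omega=(\kappa_+,\kappa_-,w,\iota)$. Given $\omega$, the rows and $\xi$ are independent. We write $I_\omega$ for mutual information at a fixed value of $\omega$.

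Let $V=v(S)$. For a set $F$ of row indices, define the partial pool

$$V_F=\xi\oplus\bigoplus_{t:\,\iota_t\in F}\phi_t(R_{\iota_t}).$$

Commutativity and associativity give the first of two key facts.

**(P1)** Given $\omega$, the descriptor $V$ is $V_F$ pooled with a function of the rows outside $F$.

Call an index $(y,j,a,r)$ *aligned* if $y=w_j$, and call $r$ its *level*. There are $q^2M$ aligned indices. Let $L_{y,r}$ be the set of aligned indices with label $y$ and level $r$, and let $F_{y,r}=L_{y,1}\cup\dots\cup L_{y,r}$. The exception in Section 4 never applies to an aligned row, which gives the second fact.

**(P2)** Given $\omega$, the joint law of the rows in $F_{y,r}$ and of $V_{F_{y,r}}$ does not depend on $\kappa_y$.

For an aligned index $i=(y,j,a,r)$, put $I_i=I_\omega(R_i;V_{F_{y,r}})$. Define

$$\sigma=\frac1{q^2M}\,\mathbb E\sum_{i\text{ aligned}}I_i.$$

**Lemma A.2.** *An additive learner has $q^2M\sigma\le2I(S;V\mid\theta)$. A pooled learner of size $s$ has $q^2M\sigma\le2s(1+\log q)$.*

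*Proof.* Fix $y$, drop it from the subscripts, and write $F=F_q$.

In a group, the contribution of known rows can be subtracted. With superadditivity and independence of the rows, this gives

$$\sum_{i\in L_r}I_i\le I_\omega(R_{L_r};V_{F_r})=I_\omega\big(R_{L_r};V\mid R_{L_{r+1}},\dots,R_{L_q},R_{F^c}\big).$$

By the chain rule, the right-hand sides sum over $r$ to $I_\omega(R_F;V\mid R_{F^c})$. Since $\theta$ is a function of $\omega$, the expectation of this quantity is at most $I(R,\omega;V\mid\theta)$. That is at most $I(S;V\mid\theta)$, because $V$ depends on $(R,\omega)$ only through $S$. Adding the two labels proves the first claim.

For general pooling, $V_{F_r}$ is the descriptor of a sub-dataset whose positions are fixed by $\omega$. Hence

$$\sum_{i\in F_r}I_\omega(R_i;V_{F_r})\le I_\omega(R_{F_r};V_{F_r})\le s.$$

Permuting the levels $1,\dots,r$ in both the table and $\iota$ preserves their joint law and leaves $V_{F_r}$ unchanged. So these $r$ levels contribute equally to the expectation of the left-hand side, and $\mathbb E\sum_{i\in L_r}I_i\le s/r$. Sum over $r$ and the two labels. ∎

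### A.2 From Information to Error

**Theorem A.3.** *On the environment of Section 4, every pooled learner satisfies*

$$\mathrm{er}\ge\frac1{2M}\Big(\frac18-\frac32\sigma-2\sqrt\sigma\Big).$$

*Proof.* Draw $J$ and $\rho$ uniformly from $[q]$, independently of each other and of everything else. Put $i^*=(w_J,J,a_{w_J},\rho)$. By (P2), the values $I_{(y,j,a,r)}$ do not depend on $\kappa_y$. Since $a_y$ is uniform,

$$\mathbb E\,I_{i^*}=\sigma.\tag{2}$$

We first show that the descriptor hides the sign $w_J$. We then show that it does not memorize the row $R_{i^*}$.

**Part I.** Fix $\omega$ and $J=j$. Let $y=w_j$ and $i_r=(y,j,a_y,r)$. For $0\le r\le q$, modify the table by conditioning the own strings of rows $i_{r+1},\dots,i_q$ on $\chi_{A_y}(u)=-1$. Let $V^{(r)}$ be the resulting descriptor. Then $V^{(q)}$ has the law of $V$.

Compare the tables for $r$ and $r-1$:

- The rows outside $F_{y,r}$ have the same law in both and are independent of the rows inside.
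- In table $r$, all rows in $F_{y,r}$ have their original law.
- In table $r-1$, the only change within $F_{y,r}$ is the conditioning of row $i_r$.

By (P1), $\mathrm{TV}(V^{(r)},V^{(r-1)})$ is therefore at most the distance in Lemma A.1, with $O=V_{F_{y,r}}$, $A=A_y$, and $u$ the own string of row $i_r$.

By (P2), the joint law of $(u,O)$ does not depend on $A_y$. Also $I_\omega(u;O)\le I_{i_r}$. We may thus apply the lemma to the average over $A_y$:

$$\mathbb E_{A_y}\mathrm{TV}(V^{(r)},V^{(r-1)})\le\frac{6I_{i_r}+5\sqrt{I_{i_r}}}{q}.$$

Sum over $r$ and average over $(\omega,J)$. By (2) and Jensen's inequality,

$$\mathbb E\,\mathrm{TV}(V,V^{(0)})\le6\sigma+5\sqrt\sigma,\tag{3}$$

where the distance is between the laws given $(\omega,J)$.

In table $0$, all rows $(+,J,a_+,r)$ and all rows $(-,J,a_-,r)$ are conditioned, whatever the value of $w_J$. So the law of $V^{(0)}$ given $(\omega,J)$ does not depend on $w_J$.

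Let $x^\circ$ be a fresh input of type $J$ whose two tags are independent and uniform among those matching $\kappa_+$ and $\kappa_-$, respectively. Its law does not depend on $w_J$ either. As $w_J$ is a uniform sign, $\Pr[h(V^{(0)})(x^\circ)\ne w_J]=1/2$. By (3),

$$\Pr[h(V)(x^\circ)\ne w_J]\ge\tfrac12-6\sigma-5\sqrt\sigma.\tag{4}$$

**Part II.** Fix $(\omega,J,\rho)$. Let $x^*$ be the input of row $i^*$, and let $x'$ be an independent copy of it. By (P1) and data processing, $I_\omega(x^*;V)\le I_{i^*}$. By Pinsker's inequality, the laws of $(x^*,V)$ and $(x',V)$ are within distance $\sqrt{I_{i^*}/2}$.

Row $i^*$ is aligned and has the address of its key. So the own tag of $x'$ matches with probability $1/4$, and on that event $x'$ has the law of $x^\circ$. Averaging, and using (2) and (4), we obtain

$$\Pr[h(V)(x^*)\ne w_J]\ge\tfrac14\big(\tfrac12-6\sigma-5\sqrt\sigma\big)-\sqrt{\sigma/2}\ \ge\ \tfrac18-\tfrac32\sigma-2\sqrt\sigma.\tag{5}$$

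**Combination.** A test example is one of the $2q^2M$ rows, chosen uniformly and independently of the sample. With probability $1/(2M)$, its index is one of the $q^2$ indices $(w_j,j,a_{w_j},r)$. In that case the index is distributed as $i^*$, whose row has label $w_J$. Multiplying (5) by $1/(2M)$ proves the theorem. ∎

**Discussion.** Several ingredients have precedents. A key that unlocks a second secret appears in the masked parities of Kasiviswanathan et al. (2011). Dagan and Feldman (2020) use two blocks of features with matching low-order moments. Dagan and Shamir (2018) study a hidden correlated pair, and Liberty et al. (2016) select rows by addresses. Lemma A.1 follows the hypercontractive method of Gavinsky et al. (2007). Lemma A.2 resembles the entropy increments of Kaimanovich and Vershik (1983).

What is specific to our proof is the order of the hybrid argument. Each row is changed while it is masked by a pool of rows that carry no information about its key. Commutativity lets us add all rows that reveal that key afterwards, which is impossible for a general streaming algorithm.

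**Proof of Theorem 3.1(a) and (b).** The assumptions imply $d\ge40$. Let $q=\lfloor d/6\rfloor\ge d/7$, and let $M=2^p$ be the largest power of two not exceeding $1/(32\epsilon)$. Then $M>1/(64\epsilon)$ and $p\le d/8$, so $4p+3q\le d$. These parameters define $\mathcal T_{d,\epsilon}$.

If $\sigma\le1/1600$, Theorem A.3 gives $\mathrm{er}>1/(32M)\ge\epsilon$. Hence $\mathrm{er}\le\epsilon$ forces $\sigma>1/1600$. By Lemma A.2, additive learners and general pooled learners satisfy, respectively,

$$I(S;V\mid\theta)\ge\frac{q^2M}{3200},\qquad s\ge\frac{q^2M}{3200(1+\log q)}.\tag{6}$$

The size bounds $I(S;V\mid\theta)$ by definition, and $q^2M\ge c\,d^2/\epsilon$. ∎

**Proof of Corollary 3.2.** Keep the same $M$, so that $p\le1/(10\gamma)$. The assumptions imply $\gamma\le1/50$, so $q=\lfloor1/(200\gamma^2)\rfloor$ is at least $12$.

An input has $2p$ ones among its address coordinates, at most $2q$ among its string coordinates, and one among its type coordinates. Divide these groups by $\sqrt{6p}$, $\sqrt{6q}$ and $\sqrt3$, omitting the first if $p=0$. All inputs then lie in the unit ball.

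Multiply the corresponding weights of $\theta$ by the same factors. The scores are unchanged, and the new weight vector has squared norm $48p^2+96q+3q\le\gamma^{-2}$. So the margin is at least $\gamma$, and (6) gives the claim. ∎

**Proof of the lower bound in Theorem 3.3.** Add noise $\xi\sim\mathcal N(0,\frac{\nu^2}{l}\mathrm{Id})$ to the descriptor, with $\nu=2\epsilon\sqrt\alpha/\Lambda$. The mean of the model parameters moves by at most $\Lambda\|\xi\|$. By Pinsker's inequality, their law moves by at most $\Lambda\|\xi\|/(2\sqrt\alpha)$ in total variation. Since $\mathbb E\|\xi\|\le\nu$, we obtain an additive learner with risk at most $2\epsilon$.

Every partial sum of the terms $\phi(z_t)/m$ has norm at most one. The capacity formula for the Gaussian channel therefore bounds the size by $\frac l2\log(1+\nu^{-2})\le l\log(1+1/\nu)$. Apply Theorem 3.1(a) with error $2\epsilon$. ∎

## B Appendix - Upper Bounds

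Call $\hat\theta\in\mathcal W$ *consistent* if $y\langle\hat\theta,x\rangle\ge1$ on all of $S$. Let $\mathcal L(\hat\theta)=\Pr_D[y\langle\hat\theta,x\rangle<1]$, which bounds the classification error. For any rule that returns a consistent vector, a union bound gives $\Pr[\mathcal L(\hat\theta)>t]\le\min\{1,5^de^{-mt}\}$. Integrating over $t$, for $d\ge3$,

$$\mathbb E\,\mathcal L(\hat\theta)\le\frac{d\log5+1}{m}\le\frac{2d}{m}.\tag{7}$$

**Proof of the converse in Theorem 3.1.** We use the standard power-sum encoding (see Eppstein and Goodrich, 2011). Identify $\mathcal Z$ with $\{1,\dots,2^{d+1}\}$ and choose a prime $P$ between $2^{d+1}$ and $2^{d+2}$. The range of $\epsilon$ ensures $P>\lceil4d/\epsilon\rceil\ge m$. Put

$$\phi(z)=(z\bmod P,\ z^2\bmod P,\ \dots,\ z^m\bmod P)\in\mathbb Z^m.$$

Sums of at most $m$ such vectors fit into $O(m\log(mP))=O(d^2/\epsilon)$ bits. Since $P>m$, Newton's identities recover the polynomial $\prod_t(X-z_t)$ over $\mathbb F_P$ from $\sum_t\phi(z_t)$. This determines the multiset $S$. Let $h$ return a consistent vector, and apply (7). ∎

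**Proof of the converse in Theorem 3.3.** Use the same encoding with $m=\lceil4d/\epsilon\rceil$, and write each residue in base $N=\lceil d/\epsilon\rceil$. This takes

$$l=m\lceil\log P/\log N\rceil=O\big(d^2/(\epsilon\log(d/\epsilon))\big)$$

digits, because $\log N=O(d)$. As embedding, take the digit vector divided by $N\sqrt l$. It has norm at most one, and its average still determines the multiset $S$. Distinct averages are at distance at least $1/(mN\sqrt l)$.

Map each descriptor of a separable dataset to $\zeta\hat\theta$, where $\hat\theta$ is consistent and $\zeta=\sqrt{2\alpha d/\epsilon}$. This map has Lipschitz constant at most

$$4\zeta\sqrt d\cdot mN\sqrt l=O\big(\sqrt\alpha\,(d/\epsilon)^4\big).$$

By Kirszbraun's theorem, it extends to $\mathbb R^l$ with the same constant.

Use the sampled parameters as a linear classifier. By (7), a test example has $y\langle\zeta\hat\theta,x\rangle\ge\zeta$ with probability at least $1-\epsilon/2$. The Gaussian perturbation of this score has variance at most $\alpha d$. By Chebyshev's inequality, it causes an error with probability at most $\alpha d/\zeta^2=\epsilon/2$. ∎

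**Proof of Proposition 4.1.** Local training is covered by (7).

If $y\langle\theta,x\rangle\ge1$ throughout, the perceptron makes at most $\|\theta\|^2\max\|x\|^2\le4d^2$ updates (Novikoff, 1962). Its weights are thus integers of magnitude at most $4d^2$. Stopping before a uniformly random one of the $m$ examples gives expected error at most $4d^2/m\le\epsilon$. The weights and a counter take $O(d\log d)$ bits.

For the third learner, the first descriptor contains, for each sign $y$, the sum of the stored tags $\tau_y$ over all examples with label $-y$. Let $\hat g_y(\tau)$ add up those coordinates of $\tau$ at which this sum vanishes. All the summed tags match $\kappa_y$, so $\hat g_y\ge g_{\kappa_y}$. The server sends $\hat g_+$ and $\hat g_-$ to the client, using $O(d)$ bits.

The second descriptor is the sum of $y\,\mathbf e_j$ over the examples with $\hat g_+(\tau_+)=\hat g_-(\tau_-)=0$. Both tags of such an example match, so its label is $w_j$. Let $\hat w_j\in\{0,\pm1\}$ be the sign of the $j$-th entry, and define $\hat\theta\in\mathcal W$ by

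$$\langle\hat\theta,x\rangle=2\hat g_+(\tau_+)-2\hat g_-(\tau_-)+\hat w_j.$$

An example of $S$ with label $y$ has $\hat g_{-y}(\tau_{-y})=0$, so $y\langle\hat\theta,x\rangle=2\hat g_y(\tau_y)+y\hat w_j$. If $\hat g_y(\tau_y)\ge1$, this is at least one. Otherwise the example entered the second descriptor, so $\hat w_j=y$ and the value is one. Hence $\hat\theta$ is consistent, and (7) applies. The two descriptors together hold at most $d$ integers of magnitude at most $m$. ∎
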